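\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Prescribed threshold widths by counting full blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $c(n)$ be a nondecreasing sequence between $\log n$ and $\sqrt n$ with $c(2n)=\Theta(c(n))$. Rossignol proved that, along an increasing sequence of dimensions $N$, some monotone symmetric property has a threshold located at $1/2$ with width of order $1/c(N)$. We give a short proof, which applies the Chebyshev and Cauchy--Schwarz inequalities to a single binomial variable. The property is that at least $s$ out of $2^ks$ disjoint blocks of size $k$ contain only ones. A circular variant works in all dimensions, for any sequence between $\log n$ and $\sqrt n$.
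\end{abstract}

\noindent\emph{Keywords:} threshold width; symmetric property; binomial law; parallel-series system; $k$-out-of-$n$ system.

\noindent\emph{Mathematics Subject Classification:} Primary 60F20; Secondary 60E15, 60K10.

\section{Introduction}

For $p\in[0,1]$, equip $\{0,1\}^n$ with the measure $\mu_p$ under which the coordinates are independent and equal to $1$ with probability $p$. A set $A\subset\{0,1\}^n$ is \emph{monotone} if changing a $0$ into a $1$ never leads out of $A$. It is \emph{symmetric} if it is invariant under a group of permutations acting transitively on the coordinates. It is \emph{non-trivial} if neither $A$ nor its complement is empty. For a non-trivial monotone set, the polynomial $p\mapsto\mu_p(A)$ is an increasing bijection of $[0,1]$. We write $\alpha\mapsto p_A(\alpha)$ for its inverse. The \emph{threshold width} of $A$ at level $\eps\in(0,1/2)$ is
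$$\tau(A,\eps)=p_A(1-\eps)-p_A(\eps).$$
A \emph{property} is a sequence of such sets, in dimensions tending to infinity. The following terms are taken from Rossignol \cite{Rossignol}.

\begin{defn}
The threshold of a property $(A_j)$ is \emph{located at $1/2$} if $p_{A_j}(\alpha)\to1/2$ for every $\alpha\in(0,1)$. Its width is \emph{homogeneous of order $b_j$} if, for all fixed $0<\beta<\gamma<1$,
$$p_{A_j}(\gamma)-p_{A_j}(\beta)=\Theta(b_j).$$
In particular, $\tau(A_j,\eps)$ then lies between two positive multiples of $b_j$, at each fixed level $\eps$.
\end{defn}

By a theorem of Friedgut and Kalai \cite{FK}, monotone symmetric subsets of $\{0,1\}^n$ have width $O(1/\log n)$. On the other hand, a threshold located at $1/2$ cannot have width of smaller order than $1/\sqrt n$. The main theorem of Rossignol \cite{Rossignol} says that every intermediate order $1/c$ occurs along a sequence of dimensions, provided that $c$ is nondecreasing and $c(2n)=\Theta(c(n))$. His construction substitutes majorities for the components of a parallel-series system. Its analysis uses an asymptotic expansion for the parallel-series system, a proposition on the width of a composed system, and a control of the majority over arbitrarily short parts of its transition interval, which he derives from an isoperimetric inequality of Tillich and Z\'emor \cite{TZ}.

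Later, Ahlberg and Steif \cite[Theorem 3(b)]{AS}, in a result obtained with Martinsson, showed that any probability law can be the limiting shape of the transition of a monotone symmetric property at scale $1/c(n)$, when $c(n)/\log n\to\infty$ and $c(n)/\sqrt n\to0$. They combine biased majorities with an auxiliary nested family of rotation-invariant events. In that range their result is finer than Rossignol's and needs no regularity of $c$, but it does not cover the two ends of the range.

The purpose of this note is a simpler proof of Rossignol's theorem, which is Theorem \ref{thm:main} below. We cut the coordinates into $2^ks$ blocks of size $k$ and require at least $s$ blocks to contain only ones. Near $p=1/2$, the number of such blocks has fluctuations of order $\sqrt s$, while its mean moves at a speed of order $ks$. One therefore expects a width of order $1/(k\sqrt s)$. Both the upper and the lower bound follow from the variance of the binomial law, uniformly over the whole range. There are no separate thresholds to analyse and combine, and no limit theorem or isoperimetric inequality is needed.

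Section \ref{sec:examples} describes the sets, and Section \ref{sec:main} contains the complete proof. Section \ref{sec:circle} is a complement on which that proof does not depend. It shows that, with the arcs of a circle in place of the blocks, one obtains the conclusion in all dimensions, assuming only that $\log n\le c(n)\le\sqrt n$ for large $n$.

\section{A family of examples from reliability theory}
\label{sec:examples}

\begin{defn}
Let $k$ and $s$ be positive integers. Partition $N=k2^ks$ coordinates into $r=2^ks$ blocks of size $k$. Call a block \emph{full} if all its coordinates equal $1$, and let $X$ be the number of full blocks. We set
$$C_{k,s}=\{x\in\{0,1\}^N : X(x)\ge s\},\qquad w=k\sqrt s.$$
\end{defn}

The set $C_{k,s}$ is non-trivial and monotone. It is also symmetric, because $X$ is unchanged when one permutes the blocks, or the coordinates within a block. If $1$ stands for a failed component, $C_{k,s}$ is the failure set of an $s$-out-of-$r$ system whose units are parallel systems of size $k$. In the notation of \cite{Rossignol} it would be written $A_{k,k}\otimes A_{s,r}$. Both classical extreme cases belong to this family.

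\begin{ex}[Majority]
For $k=1$, the system fails when at least half of its $N=2s$ components fail. Here $w=\sqrt{N/2}$.
\end{ex}

\begin{ex}[Parallel-series system]
For $s=1$, the system fails when some block is full. This is the ``tribes'' example of Ben-Or and Linial \cite{BL}. Here $N=k2^k$ and $w=k\sim\log_2N$.
\end{ex}

\section{Symmetric properties with a prescribed threshold width}
\label{sec:main}

We first show that the width of $C_{k,s}$ is of order $1/w$, with constants independent of $k$ and $s$. The bound on the derivative in the proof is the classical Cram\'er--Rao computation, which is applied to the majority in \cite[Section 4]{Rossignol}.

\begin{lem}
\label{lem:width}
Let $C=C_{k,s}$, $\eps\in(0,1/2)$ and $t=1/\sqrt\eps$, and suppose that $w\ge4t$. For every $p$ such that $\eps\le\mu_p(C)\le1-\eps$,
\begin{equation}
\label{eq:two}
\Bigl|p-\frac12\Bigr|\le\frac tw
\qquad\text{and}\qquad
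\frac{d\mu_p(C)}{dp}\le6e^{t/2}w.
\end{equation}
Consequently, for $\eps\le\beta<\gamma\le1-\eps$,
\begin{equation}
\label{eq:width}
\frac{\gamma-\beta}{6e^{t/2}w}\le p_C(\gamma)-p_C(\beta)\le\frac{2t}{w}.
\end{equation}
\end{lem}

\begin{proof}
Under $\mu_p$, the variable $X$ is binomial with parameters $r$ and $p^k$. Its mean is $m=s(2p)^k$, and $\Var X\le m$. Writing $m=se^u$ with $u=k\log(2p)$, we have
\begin{equation}
\label{eq:cosh}
\frac{(m-s)^2}{m}=s(e^u+e^{-u}-2)\ge su^2=w^2\log^2(2p).
\end{equation}
The events $\{X\ge s\}$ and $\{X<s\}$ both have probability at least $\eps$, and on one of them $|X-m|\ge|s-m|$. Hence $\eps(m-s)^2\le\Var X\le m$, so the left-hand side of (\ref{eq:cosh}) is at most $t^2$. This gives
$$\Bigl|p-\frac12\Bigr|\le\Bigl|\log p-\log\frac12\Bigr|\le\frac tw\le\frac14 .$$
Since $s\ge1$, it also gives $u\le t$, that is, $m\le e^ts$.

Next, the logarithmic derivative in $p$ of $\mu_p(X=j)=\binom rjp^{kj}(1-p^k)^{r-j}$ is $k(j-m)/(p(1-p^k))$. Summing the derivatives over $j\ge s$ and using the Cauchy--Schwarz inequality, we get
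$$\frac{d\mu_p(C)}{dp}=\frac{k\,\EE[(X-m)\II_C]}{p(1-p^k)}
\le\frac{k\sqrt{\Var X}}{p(1-p)}\le\frac{16}{3}\,k\sqrt{e^ts}\le6e^{t/2}w.$$
This proves (\ref{eq:two}). Its first inequality yields the upper bound in (\ref{eq:width}). Its second inequality yields the lower bound, by the mean value theorem.
\end{proof}

It only remains to choose $k$ and $s$.

\begin{thm}[Rossignol \cite{Rossignol}]
\label{thm:main}
Let $c(n)$ be a nondecreasing sequence such that $\log n\le c(n)\le\sqrt n$ for all large $n$, and $c(2n)=\Theta(c(n))$. There are a strictly increasing sequence of integers $(N_j)$, with $N_{j+1}=O(N_j)$, and non-trivial monotone symmetric sets $C_j\subset\{0,1\}^{N_j}$ whose threshold is located at $1/2$ and has a homogeneous width of order $1/c(N_j)$.
\end{thm}

\begin{proof}
Let $n$ be large and write $c=c(n)$. The sequence $(2^k/k)_{k\ge1}$ starts at $2$, is unbounded, and at most doubles at each step. As $n/c^2\ge1$, we can choose $k$ such that
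$$\frac n{c^2}\le\frac{2^k}{k}\le\frac{2n}{c^2}.$$
Then $k=O(\log n)=O(c)$. Take $s=\lceil c^2/k^2\rceil$, so that $c^2\le w^2\le c^2+k^2$, and thus $w=\Theta(c)$. The dimension of $C_{k,s}$ is $N=w^2\,2^k/k$. Therefore $n\le N<Ln$ for some integer $L\ge2$ independent of $n$. The hypotheses on $c$ give $c(n)\le c(N)\le c(Ln)=O(c(n))$, whence $w=\Theta(c(N))$.

Now let $n$ run through the large powers of $L$. The corresponding dimensions $N$ increase strictly, with consecutive ratios at most $L^2$. Since $w\to\infty$, Lemma \ref{lem:width} eventually applies at every fixed level $\eps$. By (\ref{eq:two}) the threshold is located at $1/2$, and by (\ref{eq:width}) its width is homogeneous of order $1/w$, that is, of order $1/c(N)$.
\end{proof}

\section{How to reach every dimension without regularity}
\label{sec:circle}

The monotonicity of $c$ and the condition on $c(2n)$ were used only to compare $c(N)$ with $c(n)$. Both become unnecessary if we can take $N=n$, and we achieve this by letting the blocks overlap.

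Index the coordinates by $\mathbb Z/n\mathbb Z$, and let $k$ be an integer with $1\le k\le\log_2n$, so that $2k\le n$. An \emph{arc} is one of the $n$ sets of $k$ consecutive coordinates. For any set $V$ of coordinates, write $x_V=\prod_{i\in V}x_i$. In this section,
$$X=\sum_{W\text{ arc}}x_W,\qquad s=n2^{-k},\qquad w=k\sqrt s,\qquad D_{n,k}=\{X\ge s\}.$$
Here $s\ge1$ need not be an integer. The set $D_{n,k}$ is non-trivial, monotone and invariant under rotations. It is the circular version of a known reliability model, the consecutive system with overlapping runs (see Eryilmaz \cite{Eryilmaz}). The mean of $X$ is still $m=s(2p)^k$, so (\ref{eq:cosh}) holds for every $p\in(0,1)$. The next lemma replaces the two other facts that we took from the binomial law.

\begin{lem}
\label{lem:circle}
Let $1\le k\le\log_2n$ and $D=D_{n,k}$. For every $p\in(0,1)$,
$$\Var X\le\frac{2m}{1-p}\qquad\text{and}\qquad
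\frac{d\mu_p(D)}{dp}\le\frac{k\sqrt{\Var X}}{p(1-p)}.$$
\end{lem}

\begin{proof}
An arc meets only its rotations by $d$ steps with $|d|<k$, and the union of the two arcs then has $k+|d|$ points. Disjoint arcs are independent, so
$$\Var X\le n\sum_{|d|<k}p^{k+|d|}\le\frac{2m}{1-p}.$$

Let $\nabla_i\in\{0,1\}$ be the value of $\II_D$ with $x_i$ set to $1$, minus its value with $x_i$ set to $0$. It does not depend on $x_i$. Differentiating with respect to the parameter of each coordinate in turn gives the Margulis--Russo formula $d\mu_p(D)/dp=\sum_i\EE\nabla_i$ (see \cite{Russo}). If $x_i\nabla_i=1$, then setting $x_i$ to $0$ decreases $X$, so $i$ lies in an arc $W$ with $x_W=1$. Hence
\begin{equation}
\label{eq:russo}
p\,\frac{d\mu_p(D)}{dp}=\sum_i\EE[x_i\nabla_i]\le\sum_{W\text{ arc}}\ \sum_{i\in W}\EE[x_W\nabla_i].
\end{equation}
Put $g(V)=\mu_p(D\mid x_V=1)$. As $D$ is monotone, $g(V)\ge\mu_p(D)$ for every $V$. So, for $i\in W$,
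\begin{align*}
(1-p)\,\EE[x_W\nabla_i]&=p^k\bigl(g(W)-g(W\setminus\{i\})\bigr)\\
&\le p^k\bigl(g(W)-\mu_p(D)\bigr)=\Cov(x_W,\II_D).
\end{align*}
Inserting this in (\ref{eq:russo}), we obtain
\[
p(1-p)\frac{d\mu_p(D)}{dp}\le k\Cov(X,\II_D)\le k\sqrt{\Var X}.\qedhere
\]
\end{proof}

\begin{thm}
\label{thm:circle}
Let $c(n)$ be any sequence such that $\log n\le c(n)\le\sqrt n$ for all large $n$. There are non-trivial, monotone, rotation-invariant sets $D_n\subset\{0,1\}^n$, one for each $n$, whose threshold is located at $1/2$ and has a homogeneous width of order $1/c(n)$.
\end{thm}

\begin{proof}
Only large $n$ matter. Let $w_k=k\sqrt{n2^{-k}}$. We have
$$w_1=\sqrt{n/2}\ge\frac{c(n)}{\sqrt2},\qquad
w_{k+1}\ge\frac{w_k}{\sqrt2},\qquad
w_{\lfloor\log_2n\rfloor}\le\sqrt2\log_2n\le3c(n).$$
Thus the least $k\ge1$ with $w_k\le3c(n)$ satisfies $k\le\log_2n$ and $w_k\ge c(n)/\sqrt2$. Take $D_n=D_{n,k}$ for this $k$, so that $w=\Theta(c(n))$.

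Fix $\eps\in(0,1/2)$, put $t=\sqrt{8/\eps}$, and let $n$ be so large that $w\ge4t$. By Lemma \ref{lem:circle}, $\Var X\le8m$ whenever $p\le3/4$. At $p=3/4$ we have $m>s$, so Chebyshev's inequality and (\ref{eq:cosh}) give
$$\mu_{3/4}(X<s)\le\frac{8m}{(m-s)^2}\le\frac{8}{w^2\log^2(3/2)}<\eps.$$
Hence every $p$ with $\eps\le\mu_p(D_n)\le1-\eps$ is less than $3/4$. For such $p$ we have $\eps(m-s)^2\le\Var X\le8m$, as in the proof of Lemma \ref{lem:width}. The left-hand side of (\ref{eq:cosh}) is therefore again at most $t^2$, which gives $|p-1/2|\le t/w\le1/4$ and $m\le e^ts$. In particular, the threshold is located at $1/2$. Moreover, by Lemma \ref{lem:circle},
$$\frac{d\mu_p(D_n)}{dp}\le\frac{16}{3}\,k\sqrt{8e^ts}\le16e^{t/2}w.$$
We conclude that, for $\eps\le\beta<\gamma\le1-\eps$,
\[
\frac{\gamma-\beta}{16e^{t/2}w}\le p_{D_n}(\gamma)-p_{D_n}(\beta)\le\frac{2t}{w}.\qedhere
\]
\end{proof}

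\begin{thebibliography}{9}

\bibitem{AS}
{\sc Ahlberg, D. and Steif, J. E.} (2017). Scaling limits for the threshold window: when does a monotone Boolean function flip its outcome? With an appendix by G.~Pete. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 53}, 2135--2161. Theorem numbering as in arXiv:1405.7144.

\bibitem{BL}
{\sc Ben-Or, M. and Linial, N.} (1985). Collective coin flipping, robust voting schemes and minima of Banzhaf values. In \emph{Proc. 26th IEEE Symp. Foundations of Computer Science}, 408--416.

\bibitem{Eryilmaz}
{\sc Eryilmaz, S.} (2012). $m$-consecutive-$k$-out-of-$n$:F system with overlapping runs: signature-based reliability analysis. \emph{Internat. J. Operational Res.} {\bf 15}, no.~1.

\bibitem{FK}
{\sc Friedgut, E. and Kalai, G.} (1996). Every monotone graph property has a sharp threshold. \emph{Proc. Amer. Math. Soc.} {\bf 124}, 2993--3002.

\bibitem{Rossignol}
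{\sc Rossignol, R.} (2007). Arbitrary threshold widths for monotone, symmetric properties. \emph{J. Appl. Probab.} {\bf 44}, 164--180. Section numbering as in arXiv:math/0601116.

\bibitem{Russo}
{\sc Russo, L.} (1981). On the critical percolation probabilities. \emph{Z. Wahrsch. Verw. Gebiete} {\bf 56}, 229--237.

\bibitem{TZ}
{\sc Tillich, J.-P. and Z\'emor, G.} (2000). Discrete isoperimetric inequalities and the probability of a decoding error. \emph{Combin. Probab. Comput.} {\bf 9}, 465--479.

\end{thebibliography}

\end{document}
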